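\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\gap}{gap}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{From High Temperature to Every Temperature:\\
Rapid Mixing for the Ulam--Mallows Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
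The Ulam--Mallows model weights a permutation $\sigma\in S_n$ by
$e^{-\beta d(\sigma)}$, where $n-d(\sigma)$ is the length of its longest
increasing subsequence. We prove that the discrete No-Underrun Sampler for this
model mixes in time polynomial in $n$, from every initial state and uniformly in
$\beta\ge0$, provided that its direction law is state independent and gives each
adjacent transposition inverse-polynomial probability. For uniformly random
transpositions, and for the corresponding lazy Metropolis chain, the mixing time
is $O(n^8\log n)$. The proof represents Ulam distance as the minimum Hamming
weight of a \emph{growth code} and builds canonical paths by splicing two codes.
We also prove that the transposition chain mixes in polynomial time on every Ulam
ball. For an arbitrary nonincreasing weight function of $d$, this determines the
relaxation time of that chain, up to a polynomial factor, by an explicit
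one-dimensional quantity. The relaxation-time bounds extend to longest chains in
any fixed dimension, where they yield a fully polynomial randomized approximation
scheme for upper-tail probabilities.
\end{abstract}

\section{Introduction}

The discrete No-Underrun Sampler (NURS) of Bou-Rabee and Wang~\cite{BW} is a
locally adaptive Markov chain on the symmetric group. It needs only the ability to
evaluate the target weights, so it applies to a Mallows model with any distance.
This generality is most useful when the distance is not a sum of simple terms.
Such distances are also the ones for which convergence is least understood.

This paper treats the standard example, the \emph{Ulam distance}. Let
$\ell(\sigma)$ be the length of a longest increasing subsequence of
$\sigma\in S_n$, and put
\begin{equation}\label{eq:mallows}
d(\sigma)=n-\ell(\sigma),\qquad
P_\beta(\sigma)=\frac{1}{Z_\beta}\,e^{-\beta d(\sigma)},\qquad 0\le\beta<\infty .
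\end{equation}
Thus $d(\sigma)$ is the least number of entries that must be removed and
reinserted to sort $\sigma$. The reference permutation is the identity, and
$n\ge2$ throughout. We write $B_r=\{\sigma:d(\sigma)\le r\}$ for the Ulam ball of
radius $r$ and $\tau_{ij}$ for the transposition $(i\,j)$.

\subsection{Background and Motivation}

\paragraph{Mixing times for Mallows models.}
Metropolis chains have been analyzed for the Cayley distance using symmetric
functions~\cite{DH,DSC}, and for the Kendall distance using Hecke
algebras~\cite{DR} and exclusion processes~\cite{BBHM}. Zhong~\cite{Zhong} proved
logarithmic mixing of hit-and-run for the $L^1$ and $L^2$ distances at high
temperature. Each of these arguments uses an algebraic or additive form of the
energy. The Ulam energy is instead the value of an optimization problem, and the
effect of one transposition on it depends on the whole permutation.

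\paragraph{Path coupling for NURS.}
The closest earlier result is \cite[Theorem~4.4]{BW}. It gives $O(n^2\log n)$
mixing for an idealized full-orbit version of NURS, the \emph{shiftable kernel},
when the energy is Lipschitz and $\beta$ is small. For the Ulam distance it
requires $\beta\le c\,n^{-3}$, or $\beta\le c\,n^{-2}$ when the directions are
transpositions. Since $0\le d<n$, the target is asymptotically uniform in both
ranges. We know of no published polynomial mixing bound for \eqref{eq:mallows} at
a fixed $\beta>0$, for NURS or for the transposition Metropolis chain.

\paragraph{Tableaux and rare events.}
The law \eqref{eq:mallows} can be sampled without a Markov chain, through the
Robinson--Schensted correspondence~\cite{Iru}, and the distribution of $\ell$ can
be computed from Gessel's determinant~\cite{Ges}. Our concern is whether a generic
sampler, which knows nothing of this structure, also succeeds. The question arises
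in rare-event simulation as well. B\"orjes, Schawe and Hartmann~\cite{BSH} run the
transposition Metropolis chain with exponential weights in $\ell$ to estimate
extreme tail probabilities. Our proofs use no tableaux, so they also apply in
higher dimensions, where no comparable formulas are known.

\paragraph{Canonical paths.}
We use the path method of Jerrum and Sinclair~\cite{JS}, in the form of a
Poincar\'e inequality~\cite{DS,Sin}. Congestion is controlled by their device of
storing the unused parts of two states in a third. A one-sided predecessor of our
code is the inversion table, which Bhakta, Miracle, Randall and
Streib~\cite{BMRS} used for biased shuffles. Unlike the inversion table, our code
is exponentially many-to-one. Under a hard constraint a path must also balance its
gains and losses, a difficulty familiar from the work of Morris and
Sinclair~\cite{MS} on knapsack solutions. We resolve it with the mountain-climbing
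argument~\cite{GPY}, which Dyer, Jerrum and M\"uller~\cite{DJM} used to construct
paths between perfect matchings.

\subsection{Main Results}

All direction laws in this paper are independent of the current state.

\medskip
\noindent\textbf{Mixing at every temperature.}
Theorem~\ref{thm:main} shows that NURS for $P_\beta$ has spectral gap at least
$p/(4n^5)$ if every transposition has probability at least $p$ under the direction
law. The gap is at least $p/(4n^8)$ if this holds only for adjacent
transpositions. The stopping rules are retained, and their parameters are
arbitrary. The resulting bounds on the worst-case mixing time do not depend on
$\beta$, so $\beta$ may vary with $n$ in any way. Table~\ref{tab:bounds} lists some
cases. For uniform transpositions, the exponent $7$ cannot be lowered below $4$
uniformly in $\beta$ (Theorem~\ref{thm:lower}).

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
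\toprule
Kernel & Relaxation time & Mixing time\\
\midrule
NURS, uniform transposition (Barker) & $\le 2n^7$ & $O(n^8\log n)$\\
Lazy Metropolis, uniform transposition & $\le 2n^7$ & $O(n^8\log n)$\\
Shiftable kernel of \cite{BW} & $\le 2n^7$ & $O(n^9)$\\
NURS, uniform adjacent transposition & $\le 4n^9$ & $O(n^{10}\log n)$\\
NURS, uniform cycle $(i\ i{+}1\,\cdots\,j)$, $i<j$ & $\le 2n^{10}$ & $O(n^{11}\log n)$\\
\bottomrule
\end{tabular}
\caption{Bounds valid for every $\beta\ge0$ and every initial state.}
\label{tab:bounds}
\end{table}

\noindent\textbf{Hard constraints and general profiles.}
Theorem~\ref{thm:ball} proves polynomial mixing of the transposition chain on every
ball $B_r$. Equivalently, the target may be a uniform permutation conditioned on any
upper-tail event for $\ell$. Theorem~\ref{thm:profile} then treats every target
proportional to $g(d(\sigma))$ with $g$ nonincreasing. For NURS with uniform
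transpositions it gives
\[
\Lambda/2\;\le\;\trel\;\le\;8n^{15}(1+\Lambda),
\]
where $\Lambda$ measures the worst bottleneck in the single variable $d$. Up to
polynomial factors, these targets therefore have no other bottleneck. In
particular, every nondecreasing convex function of the Ulam distance is an energy
with polynomial relaxation time.

\medskip
\noindent\textbf{Higher dimensions.}
Theorem~\ref{thm:highdim} extends the polynomial relaxation-time bounds to the
longest chain among $n$ random points in a cube of fixed dimension. It follows that
every upper-tail probability of this length, however small, can be approximated to
a given relative error in randomized polynomial time.

\subsection{Structure of the Paper}
Section~\ref{sec:nurs} bounds the Dirichlet form of NURS.
Section~\ref{sec:code} introduces the growth code.
Section~\ref{sec:mixing} proves the mixing theorem for $P_\beta$, and
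Section~\ref{sec:profiles} treats balls and general profiles.
Section~\ref{sec:beyond} contains the extension to higher dimensions and some open
problems.

\section{The Sampler and Its Dirichlet Form}\label{sec:nurs}

Let $\mu$ be a probability measure on $S_n$. All chains run on its support. For a
$\mu$-reversible kernel $K$, set
\[
\calE_K(f)=\langle f,(I-K)f\rangle_\mu,\qquad
\gap(K)=\inf_{\Var_\mu f>0}\frac{\calE_K(f)}{\Var_\mu f},\qquad
\trel=\frac1{\gap(K)} .
\]
Let $\tmix(\delta)$ be the least $t$ such that
$\|K^t(\sigma,\cdot)-\mu\|_{\TV}\le\delta$ for all $\sigma$. If $K$ is positive
semidefinite on $L^2(\mu)$, the spectral theorem and Cauchy--Schwarz give
\begin{equation}\label{eq:l2}
\|K^t(\sigma,\cdot)-\mu\|_{\TV}\le\tfrac12\,\mu(\sigma)^{-1/2}e^{-t\gap(K)} .
\end{equation}
For $\rho\in S_n$ define
\[
\calD_\rho(f)=\sum_{\sigma}\min\{\mu(\sigma),\mu(\sigma\rho)\}
\bigl(f(\sigma)-f(\sigma\rho)\bigr)^2,\qquad
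\calD(f)=\sum_{i<j}\calD_{\tau_{ij}}(f).
\]

\paragraph{The NURS transition.}
We recall \cite[Algorithm~2]{BW}. Its parameters are a direction law $q$ on $S_n$,
a depth $M\ge1$, and a threshold $\varepsilon\in(0,1)$. From $\sigma$, draw
$\rho\sim q$ and give the integer $k$ the weight $\mu(\sigma\rho^k)$. An interval of
at least two integers \emph{stops} if each of its two end weights is at most
$\varepsilon$ times its total weight.

Begin with the interval $\{0\}$ and perform at most $M$ rounds. In each round, a
fair coin proposes the neighboring interval of equal length on the left or on the
right. If the proposal, or any interval obtained from it by repeated halving, stops,
then the proposal is discarded and the construction ends. Otherwise it is joined to
the current interval, and the construction ends if the union stops. Finally, an
index $k$ is drawn from the resulting interval in proportion to its weight, and the
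chain moves to $\sigma\rho^k$.

\begin{lemma}[Comparison with two-point updates]\label{lem:nurs}
The NURS kernel $K$ is reversible and positive semidefinite, and
\begin{equation}\label{eq:compare}
\calE_K(f)\ge\tfrac14\sum_\rho q(\rho)\,\calD_\rho(f).
\end{equation}
Its column sums $\sum_\sigma K(\sigma,\sigma')$ are at most
$\Delta:=\min\{2^{M+1},\max_{q(\rho)>0}\ord(\rho)\}$.
\end{lemma}

Reversibility is \cite[Theorem~3.2]{BW}. The proof below writes the kernel as an
average of projections, as Rudolf and Ullrich~\cite{RU} did for hit-and-run.

\begin{proof}
It suffices to treat a fixed direction $\rho$. Toss all $M$ coins in advance. If all
proposals were accepted, they would produce a window of length $2^M$. Label it
$\{0,\dots,2^M-1\}$. The label $J$ of the starting point is uniform, and the
successive intervals of the construction are the dyadic intervals containing $J$.
Put $\chi=\sigma\rho^{-J}$. When $\sigma\sim\mu$, the pair $(\chi,J)$ has mass
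function $2^{-M}\mu(\chi\rho^J)$.

Fix $\chi$. Call a dyadic interval \emph{admissible} if it has length at least two
and none of its proper dyadic subintervals stops. The algorithm passes from an
interval to its parent exactly when the parent is admissible. No ancestor of an
inadmissible parent is admissible. Hence the algorithm returns the largest admissible
interval containing $J$. Each pair $\{2i,2i+1\}$ is admissible, so the maximal
admissible intervals partition the window into unions of such pairs.

Let $\calG$ be the $\sigma$-field generated by $\chi$ and the cell containing $J$. The
transition resamples $J$ conditionally on $\calG$. Viewing $f$ as the random variable
$f(\chi\rho^J)$, we obtain
\[
\langle f,Kf'\rangle_\mu=\EE\bigl[\EE[f\mid\calG]\,\EE[f'\mid\calG]\bigr].
\]
This proves reversibility and positivity. Further conditioning can only decrease the
mean conditional variance, so
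\begin{align*}
\calE_K(f)=\EE\Var(f\mid\calG)
&\ge\EE\Var\bigl(f\mid\chi,\lfloor J/2\rfloor\bigr)\\
&=\frac12\sum_\sigma\frac{\mu(\sigma)\mu(\sigma\rho)}{\mu(\sigma)+\mu(\sigma\rho)}
\bigl(f(\sigma)-f(\sigma\rho)\bigr)^2\ge\frac14\calD_\rho(f),
\end{align*}
with $0/0=0$. Finally, $K(\sigma,\sigma')>0$ forces $\sigma=\sigma'\rho^k$ for some
$|k|<2^M$, which bounds the column sums.
\end{proof}

\paragraph{Two related kernels.}
The shiftable kernel \cite[Definition~4.3]{BW} chooses $i<j$ uniformly. It then draws,
independently of the state, a direction $\eta$ with $\tau_{ij}\in\langle\eta\rangle$,
and samples from $\mu$ conditioned on the coset $\sigma\langle\eta\rangle$. Given
$\eta$, this is a conditional expectation whose cells are unions of pairs
$\{\sigma,\sigma\tau_{ij}\}$. The last paragraph of the proof therefore applies, and
the conclusions of Lemma~\ref{lem:nurs} hold with $q$ uniform on transpositions and
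$\Delta=2^n\ge\ord(\eta)$.

The same conclusions hold, with $\Delta=2$, for the random-transposition Metropolis
chain made lazy by holding with probability $1/2$. For that chain \eqref{eq:compare}
is an equality.

\section{A Growth Code for the Ulam Distance}\label{sec:code}

Identify a permutation with its set of points $(i,\sigma(i))$. The \emph{pattern} of
$a$ of these points is the element of $S_a$ with the same relative order. We grow a
permutation by inserting each new point in the last column or in the top row.

\begin{definition}[Growth code]
For $a\ge1$ let $A_a=\{-(a-1),\dots,a-1\}$. Associate with a letter $e\in A_a$ the
location $(a,a-e)$ if $e\ge0$, and $(a+e,a)$ if $e\le0$. For $\alpha\in S_{a-1}$, let
$\alpha\cdot e$ be the unique element of $S_a$ that has a point at this location and
whose other points have pattern $\alpha$. A \emph{code} is a word
$c\in A_1\times\dots\times A_n$. Its value and its weight are
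\[
\Phi(c)=(\cdots((\emptyset\cdot c_1)\cdot c_2)\cdots)\cdot c_n,\qquad
|c|=\#\{a:c_a\ne0\}.
\]
We write $c_{<a}$ and $c_{>a}$ for the parts of $c$ before and after index $a$, and
apply $\Phi$ also to prefixes.
\end{definition}

\begin{example}
The code $(0,-1,0,-2)$ produces $1$, $21$, $213$, and finally $2413$. Its weight is
$2=d(2413)$. The code $(0,1,0,-2)$ has the same value.
\end{example}

\begin{lemma}[Ulam distance as a minimum weight]\label{lem:code}
For every $\sigma\in S_n$, we have $d(\sigma)=\min\{|c|:\Phi(c)=\sigma\}$.
\end{lemma}

\begin{proof}
A point created by the letter $0$ lies above and to the right of all earlier points,
and later insertions preserve relative order. The points created by zeros thus form
an increasing subsequence, which gives $d(\Phi(c))\le|c|$.

For the converse, use induction on $n$. If $\sigma(n)=n$, then $\sigma=\alpha\cdot0$
with $d(\alpha)=d(\sigma)$. Otherwise the highest point and the rightmost point form
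an inversion, so a given longest increasing subsequence omits one of them. Deleting
that point gives $\sigma=\alpha\cdot e$ with $e\ne0$ and $d(\alpha)=d(\sigma)-1$.
\end{proof}

Fix one code of minimum weight for each permutation, and call it the \emph{optimal
code}. A permutation may have exponentially many codes. The next lemma shows that
they all cut it in only a few ways at any given index.

\begin{definition}[Frame]
Let $1\le a\le b$. An \emph{$(a,b)$-frame} is a map $F:S_a\to S_b$ for which there
are columns $x_1<\dots<x_a$ and rows $y_1<\dots<y_a$ with two properties:
\begin{itemize}
\item $F(\alpha)$ contains the points $(x_i,y_{\alpha(i)})$, $1\le i\le a$;
\item its other points do not depend on $\alpha$ and lie outside
$[1,x_a]\times[1,y_a]$.
\end{itemize}
A \emph{factorization of $\pi\in S_b$ at level $a$} is a pair $(F,\alpha)$, with $F$
an $(a,b)$-frame, such that $F(\alpha)=\pi$.
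\end{definition}

\begin{lemma}[Few factorizations]\label{lem:frame}
Frames are injective. Appending a fixed word $c_{a+1},\dots,c_b$ is an $(a,b)$-frame.
Each $\pi\in S_b$ has at most $b-a+1$ factorizations at level $a$.
\end{lemma}

\begin{proof}
Injectivity is immediate. The second assertion follows by induction on $b$. An
insertion relabels the old rows and columns by increasing maps that depend only on the
letter. The new point lies in the last column or the top row, and hence outside the
relabeled rectangle.

A factorization of $\pi$ is determined by the set $\{x_1,\dots,x_a\}$. These are the
columns of the $a$ lowest points among the first $x_a$ points of $\pi$. The set is
therefore determined by $x_a\in\{a,\dots,b\}$.
\end{proof}

Write $F[c_{>a}]$ for the frame of a suffix, so that
$\Phi(c)=F[c_{>a}]\bigl(\Phi(c_{<a})\cdot c_a\bigr)$.

A \emph{unit step at $a$} is an ordered pair of codes $(c,c')$ that agree except at
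$a$, where $|c_a-c'_a|=1$. For $i<j$, let $\calP(\pi,i,j)$ be the following path of
adjacent transpositions from $\pi$ to $\pi\tau_{ij}$: carry the entry $\pi(j)$ left to
position $i$, then carry the entry $\pi(i)$ right to position $j$.

\begin{lemma}[Unit steps]\label{lem:step}
Let $(c,c')$ be a unit step at $a$, and put $\pi=\Phi(c)$ and $\pi'=\Phi(c')$.
\begin{enumerate}
\item[(i)] We have $\pi'=\pi\tau_{ij}$ for some $i<j$.
\item[(ii)] Given $(\pi,\pi')$, there are at most $2n$ possibilities for
\[
\bigl(a,\ \Phi(c_{<a}),\ c_a,\ c'_a,\ F[c_{>a}]\bigr).
\]
\item[(iii)] Every permutation on $\calP(\pi,i,j)$ has $d\le\max\{|c|,|c'|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=\Phi(c_{<a})$. Call the step \emph{vertical} if $c_a,c'_a\ge0$, and
\emph{horizontal} if $c_a,c'_a\le0$. In a vertical step, $\alpha\cdot c_a$ and
$\alpha\cdot c'_a$ differ by exchanging two consecutive values, one of which is in the
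last column. In a horizontal step, they differ by exchanging two consecutive columns,
one of which holds the top value. Applying the frame $F[c_{>a}]$ gives (i).

In the notation of this frame, $x_a=j$ for a vertical step and
$y_a=\max\{\pi(i),\pi(j)\}$ for a horizontal step. Specify the type of the step and
the other one of $x_a,y_a$, in at most $2n$ ways. The points of $\pi$ in
$[1,x_a]\times[1,y_a]$ now determine $a$ and the frame, and hence both
$\alpha\cdot c_a$ and $\alpha\cdot c'_a$. The type identifies the inserted point in each
of these. This proves (ii).

For (iii), label each point by the index at which it was created. Mark the points
created by zeros at indices other than $a$. There are $n-\max\{|c|,|c'|\}$ of them, and
in both $\pi$ and $\pi'$ they increase in the order of their labels. Only the point $a$
and one earlier point $b$ have different locations in $\pi$ and $\pi'$. Let $\Gamma$
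consist of the marked points other than $b$. Along the path, the entries of $\Gamma$
keep their left-to-right order. This suffices if $b$ is unmarked.

Suppose that $b$ is marked. In a horizontal step, $b$ keeps its value and moves between
columns $i$ and $j$. No point of $\Gamma$ then lies in the columns $[i,j]$. The value of
$b$ remains in these columns along the path, so it always extends $\Gamma$. In a
vertical step, $b$ keeps the column $i$, so either of the values $\pi(i),\pi(j)$ extends
$\Gamma$ when placed in that column. Along the path, column $i$ always holds one of these
two values, and every entry of $\Gamma$ stays on its own side of column $i$. This proves
(iii).
\end{proof}

We also need a bound on the growth of balls. If $\sigma\ne\id$, an entry outside a
longest increasing subsequence can be moved to a place where it extends that
subsequence. Every element of $B_{r+1}$ thus arises from an element of $B_r$ by moving at
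most one entry, and so
\begin{equation}\label{eq:growth}
|B_{r+1}|\le n^2|B_r|,\qquad |B_r|\le n^{2r}.
\end{equation}

\section{Mixing Time Analysis}\label{sec:mixing}

Throughout this section $\mu=P_\beta$.

\subsection{Mixing Result}

\begin{theorem}[Rapid mixing at every temperature]\label{thm:main}
Let $\beta\ge0$, $M\ge1$ and $\varepsilon\in(0,1)$. Let $q$ be a state-independent
direction law with $q(\tau_{i,i+1})>0$ for all $i$. Let $\Delta$ be as in
Lemma~\ref{lem:nurs}, and put
\[
\gamma=\max\Bigl\{\frac{\min_{i<j}q(\tau_{ij})}{4n^5},\
\frac{\min_i q(\tau_{i,i+1})}{4n^8}\Bigr\}.
\]
Then the NURS kernel for $P_\beta$ has $\gap(K)\ge\gamma$, and for $\delta\in(0,1)$,
\begin{equation}\label{eq:tmix}
\tmix(\delta)\le\frac{C}{\gamma}\Bigl(n\log\frac{n\Delta}{\gamma}+\log\frac1\delta\Bigr),
\end{equation}
where $C$ is an absolute constant. The same bounds hold with $\gamma=1/(2n^7)$ for the
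shiftable kernel, with $\Delta=2^n$, and for the lazy random-transposition Metropolis
chain, with $\Delta=2$.
\end{theorem}

\begin{proof}
The gap bound follows from \eqref{eq:compare} and the two Poincar\'e inequalities of
Theorem~\ref{thm:poincare}. Lemma~\ref{lem:cold} converts it into \eqref{eq:tmix}. The
required properties of the other two kernels were checked at the end of
Section~\ref{sec:nurs}.
\end{proof}

Since $\Delta\le2^n$ in all cases, \eqref{eq:tmix} is polynomial in $n$ whenever
$1/\gamma$ is.

\subsection{Splicing Two Codes}

\begin{theorem}[Poincar\'e inequalities]\label{thm:poincare}
For every $\beta\ge0$ and every $f:S_n\to\mathbb R$,
\[
\Var_\mu f\le n^5\,\calD(f)\qquad\text{and}\qquad
\Var_\mu f\le n^8\sum_{k=1}^{n-1}\calD_{\tau_{k,k+1}}(f).
\]
\end{theorem}

\begin{proof}
\textbf{Paths.}
Let $\sigma,\xi\in S_n$ have optimal codes $u,v$. For $a=1,\dots,n$ in turn, move letter
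$a$ monotonically from $u_a$ to $v_a$ by unit steps. During stage $a$, the code has the
form $(v_{<a},e,u_{>a})$. By Lemma~\ref{lem:step}(i), the values of these codes form a
path of transpositions from $\sigma$ to $\xi$. Its length is at most
$\sum_a(2a-2)<n^2$.

\smallskip
\textbf{Weights.}
Consider a step $(c,c')$ of stage $a$, with values $\pi$ and $\pi\tau_{ij}$. Since
$u_a\ne v_a$, we can write $\{u_a,v_a\}=\{e_0,e_1\}$ with $e_1\ne0$; take $e_0=u_a$ if
both letters are nonzero. Define the \emph{companion} of the step by
\[
\zeta=\Phi(u_{<a},e_0,v_{>a}).
\]
Counting nonzero letters gives
\[
\max\{|c|,|c'|\}+|(u_{<a},e_0,v_{>a})|=|u|+|v|=d(\sigma)+d(\xi).
\]
Let $W(\pi,i,j)$ be the minimum of $\mu$ on $\calP(\pi,i,j)$. Because $\beta\ge0$,
Lemmas~\ref{lem:code} and~\ref{lem:step}(iii) imply
\begin{equation}\label{eq:weight}
\mu(\sigma)\mu(\xi)\le W(\pi,i,j)\,\mu(\zeta).
\end{equation}

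\smallskip
\textbf{Decoding.}
Fix $\pi,i,j$ and $\zeta$. We count the triples $(\sigma,\xi,\text{step})$ that produce
them, by making the following choices.
\begin{enumerate}
\item Choose $a$, $\Phi(v_{<a})$, $c_a$, $c'_a$ and $F[u_{>a}]$. By
Lemma~\ref{lem:step}(ii), there are at most $2n$ possibilities.
\item Choose the factorization of $\zeta$ at level $a$, in at most $n-a+1$ ways. This gives
$F[v_{>a}]$ and $\Phi(u_{<a})\cdot e_0$.
\item Specify whether $e_0\ge0$. This identifies the inserted point, and so gives $e_0$ and
$\Phi(u_{<a})$.
\item Choose $e_1$, in at most $2a-2$ ways.
\end{enumerate}
The sign of $c'_a-c_a$ is that of $v_a-u_a$, so it tells us which of $e_0,e_1$ is $u_a$. We
can now reconstruct
\[
\sigma=F[u_{>a}]\bigl(\Phi(u_{<a})\cdot u_a\bigr),\qquad
\xi=F[v_{>a}]\bigl(\Phi(v_{<a})\cdot v_a\bigr),
\]
and $(a,c_a)$ identifies the step. Choices 2--4 together have at most
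$4(n-a+1)(a-1)\le n^2$ outcomes. Hence there are at most $2n^3$ triples.

\smallskip
\textbf{Summation.}
Apply Cauchy--Schwarz along each path, then use \eqref{eq:weight} and
$\sum_\zeta\mu(\zeta)=1$. This gives
\begin{align}
\Var_\mu f&=\frac12\sum_{\sigma,\xi}\mu(\sigma)\mu(\xi)\bigl(f(\sigma)-f(\xi)\bigr)^2\notag\\
&\le\frac12\cdot n^2\cdot2n^3\sum_\pi\sum_{i<j}W(\pi,i,j)
\bigl(f(\pi)-f(\pi\tau_{ij})\bigr)^2.\label{eq:master}
\end{align}
The first inequality follows because $W(\pi,i,j)\le\min\{\mu(\pi),\mu(\pi\tau_{ij})\}$.

For the second, apply Cauchy--Schwarz again along $\calP(\pi,i,j)$. This path has fewer than
$2n$ steps, and each of its states has mass at least $W(\pi,i,j)$. It uses $\tau_{k,k+1}$ at
most twice, and only if $i\le k<j$. A directed edge $(\sigma,\sigma\tau_{k,k+1})$, together
with $(i,j)$ and the choice of occurrence, determines $\pi$. Each such edge is therefore used
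at most $2k(n-k)\le n^2/2$ times. The double sum in \eqref{eq:master} is thus at most
$n^3\sum_k\calD_{\tau_{k,k+1}}(f)$.
\end{proof}

\subsection{Arbitrary Initial States}

The bound \eqref{eq:l2} deteriorates as $\beta\to\infty$. For large $\beta$ we instead
estimate the time needed to reach the identity.

\begin{lemma}[Mixing uniformly in $\beta$]\label{lem:cold}
Let $K$ be reversible and positive semidefinite with respect to $P_\beta$. Suppose that
$\gap(K)\ge\gamma>0$ and that the column sums of $K$ are at most $\Delta$. Then
\eqref{eq:tmix} holds.
\end{lemma}

\begin{proof}
Note that $\gamma\le1\le\Delta$, and put $\theta=64n^2\Delta/\gamma^2$. If
$e^\beta\le\theta$, every state has mass at least $(n!\,\theta^n)^{-1}$, and \eqref{eq:l2}
gives the claim.

Suppose that $e^\beta>\theta$. Then \eqref{eq:growth} gives $Z_\beta\le2$, so
$\mu(\id)\ge1/2$. On $S_n\setminus\{\id\}$ define the matrix
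\[
H(\sigma,\xi)=\theta^{(d(\xi)-d(\sigma))/2}K(\sigma,\xi).
\]
Split it as $H_0+H_-+H_+$ according to the sign of $d(\xi)-d(\sigma)$. We bound the
Euclidean operator norm of each part.

If $f$ is supported on a level set $\{d=r\}$ with $r\ge1$, then
$\Var_\mu f\ge\frac12\langle f,f\rangle_\mu$. Hence
\[
0\le\langle f,Kf\rangle_\mu\le(1-\gamma/2)\langle f,f\rangle_\mu .
\]
Since $\mu$ is constant on each level set, $H_0$ is symmetric and $\|H_0\|\le1-\gamma/2$.
Next, $H_-(\sigma,\xi)\le\theta^{-1/2}K(\sigma,\xi)$, and reversibility gives
$H_+(\sigma,\xi)\le\theta^{-1/2}K(\xi,\sigma)$. The Schur test gives
$\|K\|\le\sqrt\Delta$. Therefore
\[
\|H\|\le1-\gamma/2+2\sqrt{\Delta/\theta}\le1-\gamma/4 .
\]
Starting from $\sigma\ne\id$, the probability of avoiding $\id$ for $t$ steps is
\[
\sum_{\xi\ne\id}\theta^{(d(\sigma)-d(\xi))/2}H^t(\sigma,\xi)
\le(n!\,\theta^n)^{1/2}e^{-\gamma t/4}.
\]
Starting from $\id$, the distance to equilibrium after $t$ or more steps is at most
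$e^{-\gamma t}$, by \eqref{eq:l2}. The strong Markov property now bounds the worst-case
distance at time $2t$ by $2(n!\,\theta^n)^{1/2}e^{-\gamma t/4}$. This proves \eqref{eq:tmix}.
\end{proof}

\subsection{A Lower Bound}

The order $n^2\log n$ obtained in \cite{BW} does not persist at all temperatures.

\begin{theorem}\label{thm:lower}
If $\beta\ge4\log n$, then NURS with uniform transposition directions has
$\trel\ge n^4/640$.
\end{theorem}

\begin{proof}
Put $x=e^{-\beta}\le n^{-4}$. By \eqref{eq:growth}, $1\le Z_\beta\le2$ and
$\mu(d\ge2)\le2n^4x^2\le2x$. Let $f(\sigma)$ be $n$ minus the number of cycles of $\sigma$.
Every transposition changes $f$ by exactly one. Thus $\calE_K(f)$ is the sum of
$\mu(\sigma)K(\sigma,\xi)$ over the unordered edges $\{\sigma,\xi\}$ of the transposition
graph. Edges with an endpoint outside $B_1$ contribute at most $2x$.

The elements of $B_1\setminus\{\id\}$ are the cycles $(i\ i{+}1\,\cdots\,j)^{\pm1}$. A
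transposition that splits such a cycle leads to an element of $B_1$ only if it splits off $i$
or $j$ as a fixed point. There are therefore at most $2n^2$ edges inside $B_1$. Each
contributes at most $x/\binom n2$, so $\calE_K(f)\le10x$. On the other hand, comparing the
identity with these cycles gives
\[
\Var_\mu f\ge\frac x4\sum_{i<j}(j-i)^2=\frac{x\,n^2(n^2-1)}{48}\ge\frac{x\,n^4}{64}.\qedhere
\]
\end{proof}

\section{Hard Constraints and General Profiles}\label{sec:profiles}

A \emph{profile} is a nonincreasing function $g:\{0,\dots,n-1\}\to[0,\infty)$ with $g(1)>0$.
In this section $\mu(\sigma)=g(d(\sigma))/Z$, where $Z$ is the normalizing constant. Let
$R=\max\{r:g(r)>0\}$, and define
\begin{equation}\label{eq:Lambda}
\kappa_r=\frac{g(r)\,|B_{r-1}|}{Z},\qquad
\Lambda=\max_{1\le r\le R}\frac{\mu(d<r)\,\mu(d\ge r)}{\kappa_r}.
\end{equation}
The number $\Lambda$ depends only on $g$ and on the sizes of the balls.

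\subsection{Relaxation Time for an Arbitrary Profile}

\begin{theorem}[Reduction to one dimension]\label{thm:profile}
For every profile, NURS with uniform transposition directions satisfies
\[
\Lambda/2\le\trel\le8n^{15}(1+\Lambda).
\]
For any state-independent direction law, NURS satisfies $\trel\ge\Lambda/2^{M+1}$.
\end{theorem}

\begin{proof}
If $K$ has column sums at most $\Delta$, then
\[
\calE_K(\mathbf 1_{B_{r-1}})=\sum_{\xi\notin B_{r-1}}\ \sum_{\sigma\in B_{r-1}}
\mu(\xi)K(\xi,\sigma)\le\Delta\kappa_r .
\]
Thus $\trel\ge\Lambda/\Delta$, and Lemma~\ref{lem:nurs} gives both lower bounds.

For the upper bound, let $\bar f_r$ and $\Var_r f$ be the mean and variance of $f$ under the
uniform law on $B_r$, and put
\begin{equation}\label{eq:Tr}
T_r(f)=\sum_{i<j}\ \sum_{\pi:\ \pi,\pi\tau_{ij}\in B_r}\bigl(f(\pi)-f(\pi\tau_{ij})\bigr)^2 .
\end{equation}
Theorem~\ref{thm:ball} below states that $\Var_r f\le L\,T_r(f)/|B_r|$ with $L=4n^{11}$.

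Set $g(n)=0$. Then $\mu$ is the mixture of the uniform laws on the balls with weights
$m_r=(g(r)-g(r+1))|B_r|/Z$. Moreover,
\[
\calD(f)=\sum_r m_r\frac{T_r(f)}{|B_r|},\qquad \frac{g(r)}{Z}\,T_r(f)\le\calD(f).
\]
The identity gives $\sum_r m_r\Var_r f\le L\,\calD(f)$. The inequality gives, for
$1\le r\le R$,
\[
(\bar f_r-\bar f_{r-1})^2\le\frac{|B_r|}{|B_{r-1}|}\Var_r f\le\frac{L\,\calD(f)}{\kappa_r}.
\]
Summation by parts shows that $\sum_{i<r}m_i=\mu(d<r)-\kappa_r$. Consequently
\[
\sum_{i<r\le j}m_im_j\le\mu(d<r)\bigl(\mu(d\ge r)+\kappa_r\bigr)\le(1+\Lambda)\kappa_r .
\]
By Cauchy--Schwarz, the variance of the component means satisfies
\begin{align*}
\sum_{i<j}m_im_j(\bar f_i-\bar f_j)^2
&\le(n-1)\sum_{r=1}^R(\bar f_r-\bar f_{r-1})^2\sum_{i<r\le j}m_im_j\\
&\le(n-1)^2(1+\Lambda)L\,\calD(f).
\end{align*}
The law of total variance gives $\Var_\mu f\le4n^{13}(1+\Lambda)\calD(f)$. Finally,
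\eqref{eq:compare} gives $\calD(f)\le2n^2\calE_K(f)$.
\end{proof}

\begin{corollary}[Convex energies]\label{cor:convex}
Let $g$ be a profile such that $-\log g$ is convex on $\{0,\dots,R\}$. Then $\Lambda\le n^4$.
Hence NURS with uniform transposition directions has $\trel=O(n^{19})$, uniformly in $g$.
\end{corollary}

\begin{proof}
Fix $r$. Let $\sigma,\xi$ have optimal codes $u,v$, where $i=|u|<r\le j=|v|\le R$. Replace the
letters of $u$ by those of $v$ from left to right. Each replacement changes the weight by at
most one. Let $a$ be the first index at which the weight reaches $r$. Then $u_a=0$ and
$v_a\ne0$. Put
\[
\pi=\Phi(v_{<a},0,u_{>a})\in B_{r-1},\qquad \zeta=\Phi(u_{<a},0,v_{>a})\in B_{i+j-r}.
\]
Convexity and monotonicity give $g(i)g(j)\le g(r)g(i+j-r)\le g(r)g(d(\zeta))$.

The pair $(\sigma,\xi)$ is determined by $a$, $v_a$, and the factorizations of $\pi$ and $\zeta$
at level $a$. Each pair $(\pi,\zeta)$ therefore arises at most
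$\sum_a(2a-2)(n-a+1)^2\le n^4$ times. Summing gives
$\mu(d<r)\mu(d\ge r)\le n^4\kappa_r$.
\end{proof}

\begin{example}
The profile $g(r)=1/|B_r|$ is the broad-histogram ensemble of Hesselbo and
Stinchcombe~\cite{HS}. Here $Z\le n$, so \eqref{eq:growth} gives $\kappa_r\ge n^{-3}$ and
$\Lambda\le n^3$. In contrast, if $g(0)=n!-1$ and $g(r)=1$ for $r\ge1$, then
$\Lambda\ge(n!-1)/2$. Monotonicity alone therefore does not imply rapid mixing.
\end{example}

\subsection{Ulam Balls}

The paths of Section~\ref{sec:mixing} may leave a ball, because a heavy prefix can be joined to a
heavy suffix. We avoid this by moving two cuts together. An \emph{arc} is a set of cyclically
consecutive elements of $[n]=\{1,\dots,n\}$, including $\emptyset$ and $[n]$. There are
$n(n-1)+2\le n^2$ arcs.

\begin{theorem}[Rapid mixing on every ball]\label{thm:ball}
For $1\le r\le n-1$ and every $f$, in the notation of \eqref{eq:Tr},
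\[
\Var_r f\le4n^{11}\,\frac{T_r(f)}{|B_r|}.
\]
Consequently, NURS with uniform transposition directions and uniform target on $B_r$ has
$\trel\le8n^{13}$ and $\tmix(1/4)=O(n^{14}\log n)$.
\end{theorem}

For $r=0$ the variance inequality is trivial.

\begin{proof}
\textbf{Paths.}
Let $\sigma,\xi\in B_r$ have optimal codes $u,v$. Choose sets $U,V\subseteq[n]$ of size exactly
$r$ that contain the supports of $u$ and $v$, respectively. Put $h=\mathbf 1_V-\mathbf 1_U$ and
$h(I)=\sum_{a\in I}h(a)$. By Lemma~\ref{lem:arcs} below, there is a sequence of distinct arcs from
$\emptyset$ to $[n]$, changing by one element at a time, along which $h(I)\in\{-1,0\}$.

Let $c^I$ be the code equal to $v$ on $I$ and to $u$ elsewhere. For each arc in the sequence,
\begin{equation}\label{eq:balanced}
|c^I|\le r+h(I)\le r,\qquad |c^{[n]\setminus I}|\le r-h(I)\le r+1 .
\end{equation}
Two consecutive arcs are $I$ and $I\cup\{a\}$ in some order, where $a\notin I$. Join their codes by
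moving letter $a$ monotonically in unit steps. If there is any step, then $u_a\ne v_a$, so one of
these letters is nonzero. Every intermediate code thus has weight at most
$\max\{|c^I|,|c^{I\cup\{a\}}|\}\le r$. We obtain a path of fewer than $2n^3$ transpositions from
$\sigma$ to $\xi$ inside $B_r$.

Give each step between $I$ and $I\cup\{a\}$ the companion
\[
\zeta=\Phi\bigl(c^{[n]\setminus(I\cup\{a\})}\bigr).
\]
By \eqref{eq:balanced}, $\zeta\in B_{r+1}$.

\smallskip
\textbf{Decoding.}
The arc $I$ is empty or has an endpoint cyclically adjacent to $a$. Given $a$, it therefore has at
most $2n$ possibilities. Also, there is at most one index
$b\in\{1,\dots,n-1\}\setminus\{a-1,a\}$ such that exactly one of $b,b+1$ belongs to $I$.

Cut $[n]\setminus\{a\}$ into intervals at $a$ and, if $b$ exists, between $b$ and $b+1$. Each interval
is contained in $I$ or disjoint from it. The \emph{pieces} of a code are the permutation defined by
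its first interval and the frames defined by its other intervals. On each interval, one of the step
code and the companion code agrees with $u$, and the other agrees with $v$. Thus their pieces, together
with $a$, $I$, $u_a$ and $v_a$, determine $\sigma$ and $\xi$.

Fix a directed edge $(\pi,\pi')$ and a companion $\zeta$. We count as follows.
\begin{enumerate}
\item The data in Lemma~\ref{lem:step}(ii) have at most $2n$ possibilities.
\item The arc $I$ has at most $2n$ possibilities.
\item The factorization of $\zeta$ at level $a$, whether $u_a\ge0$, and the letter $v_a\ne u_a$ have at
most $(n-a+1)\cdot2\cdot(2a-2)\le n^2$ possibilities. For both codes, we now know the permutation
before $a$ and the frame after $a$. We also know $u_a$.
\item If $b$ exists, the extra cut has at most $n$ possibilities for each code. If $b<a-1$, factor the
known element of $S_{a-1}$ at level $b$. If $b>a$, factor $\pi$, respectively $\zeta$, at level $b$.
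This gives the frame after $b$. It is injective, so together with the frame after $a$ it determines
the frame from $a$ to $b$.
\end{enumerate}
Since the arcs in a sequence are distinct, these data also identify the step. At most $4n^6$ triples
$(\sigma,\xi,\text{step})$ therefore produce $(\pi,\pi',\zeta)$.

\smallskip
\textbf{Summation.}
Cauchy--Schwarz along the paths and \eqref{eq:growth} give
\[
\Var_r f\le\frac{1}{2|B_r|^2}\cdot2n^3\cdot4n^6\,|B_{r+1}|\,T_r(f)\le4n^{11}\frac{T_r(f)}{|B_r|}.
\]
The bounds for NURS follow from \eqref{eq:compare} and \eqref{eq:l2}.
\end{proof}

The remaining lemma is a form of the mountain-climbing theorem~\cite{GPY}. We include its usual
parity proof.

\begin{lemma}[Balanced arcs]\label{lem:arcs}
Let $h:[n]\to\{-1,0,1\}$ have sum zero. There are distinct arcs
$\emptyset=I_0,I_1,\dots,I_m=[n]$ such that consecutive arcs differ in one element and
$h(I_k)\in\{-1,0\}$ for all $k$.
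\end{lemma}

\begin{proof}
Repetitions can be removed by erasing loops, so we ignore distinctness.

Suppose first that $h$ has no zeros. Rotate the indices so that the partial sums
$s_k=h(1)+\dots+h(k)$ are nonnegative. Let $p$ maximize $s_k$, so that $s_p>s_0=s_n=0$. Form a graph on
the pairs $(x,y)$ with $0\le x\le p\le y\le n$ and $s_x=s_y$. Two pairs are adjacent if both coordinates
differ by one.

Let $x^+$ and $x^-$ count the neighbors of $x$ in $[0,p]$ at which $s$ is higher and lower,
respectively. Define $y^\pm$ in the same way using $[p,n]$. The degree of $(x,y)$ is $x^+y^++x^-y^-$.
If both coordinates are interior, then $x^++x^-=y^++y^-=2$, and the degree is even. If exactly one is an
endpoint, their common height is the global minimum or maximum, and the degree is two. The remaining
vertices are $(p,p)$ and $(0,n)$, each of degree one. They must therefore lie in the same component.

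Along a path joining them, the arcs $\{x+1,\dots,y\}$ run from $\emptyset$ to $[n]$ and have sum zero.
Each edge changes two elements, with opposite effects on the sum. Making the decreasing change first
gives the required sequence.

If $h$ vanishes identically, use the initial intervals. Otherwise, group each nonzero index with the
zeros that follow it cyclically, and apply the preceding argument to the groups. A group can be added
to, or removed from, the end of an arc one index at a time. During this operation the sum takes only its
initial and final values.
\end{proof}

\section{Beyond a Single Permutation}\label{sec:beyond}

Fix $k\ge1$. Identify an element of $S_n^k$ with the $n$ points
$(i,\sigma_1(i),\dots,\sigma_k(i))$ of $[n]^{k+1}$. Let $\ell$ be the length of a longest chain in the
coordinatewise order, and put $d=n-\ell$. Under the uniform measure, $\ell$ has the law of the longest
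chain among $n$ independent uniform points of $[0,1]^{k+1}$, studied by Bollob\'as and
Winkler~\cite{BoW}. Define $B_r$, $\mu$ and $\Lambda$ as before.

An \emph{exchange} swaps one coordinate of two points. In the group $S_n^k$, it is right multiplication
by some $\tau_{ij}$ in one factor or in all factors. NURS and Lemma~\ref{lem:nurs} apply unchanged on any
finite group.

\begin{theorem}[Longest chains]\label{thm:highdim}
There is an absolute constant $C$ such that, for every profile, NURS on $S_n^k$ with a uniformly random
exchange as its direction satisfies
\[
\Lambda/2\le\trel\le n^{Ck}(1+\Lambda).
\]
If $-\log g$ is convex on $\{0,\dots,R\}$, then $\Lambda\le n^{Ck}$. For fixed $k$, there is a fully
polynomial randomized approximation scheme for $\mathbb P(\ell\ge m)$ under the uniform measure, with
$n$ and $m\le n$ given in unary.
\end{theorem}

\begin{proof}
We first establish the counterparts of Section~\ref{sec:code}. Take
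$A_a=\{z\in[a]^{k+1}:\max_l z_l=a\}$. The letter $z$ inserts a point at $z$, and $(a,\dots,a)$ serves as
the zero letter.
\begin{itemize}
\item \emph{Minimum weight.} Zero letters create a chain. If no point is largest in every coordinate,
then two distinct points are each largest in some coordinate. They are incomparable, so a given longest
chain omits one of them. This proves Lemma~\ref{lem:code} by the same induction.
\item \emph{Frames.} Appending a word places the first $a$ points in fixed sets of coordinates. The later
points are fixed and lie outside the smallest box $\prod_l[1,x_l]$ containing the first $a$. Frames are
again injective. A factorization is determined by this box, so there are at most $n^{k+1}$.
\item \emph{Unit steps.} Changing one coordinate of a letter by one, within $A_a$, exchanges that
coordinate between the new point and one earlier point. Any two letters are joined through $(a,\dots,a)$
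by at most $2kn$ such steps. Fix a shortest path for each pair.
\item \emph{Growth.} Deleting a point outside a longest chain and reinserting it in the chain gives
$|B_{r+1}|\le n^{k+2}|B_r|$.
\end{itemize}

Construct paths and companions as in Theorem~\ref{thm:ball}, using these shortest paths to change a
letter. The weight estimates are unchanged, and each path has length at most $2kn^3$. To decode a step,
specify $a$, $I$, the four letters $c_a,c'_a,u_a,v_a$, and at most four factorizations. There are at most
$2n^2\cdot n^{8(k+1)}$ possibilities. This proves the inequality of Theorem~\ref{thm:ball} with constant
$n^{O(k)}$, where $T_r$ now sums over exchanges.

The proof of Theorem~\ref{thm:profile} uses only that inequality, Lemma~\ref{lem:nurs}, and the number of
directions, which is at most $(k+1)\binom n2$. It gives the stated bounds on $\trel$. The proof of
Corollary~\ref{cor:convex} specifies one index, one letter and two factorizations, and so gives
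$\Lambda\le n^{3k+4}$.

Finally, $|B_0|=1$, so
\[
\mathbb P(\ell\ge m)=(n!)^{-k}\prod_{r=1}^{n-m}\frac{|B_r|}{|B_{r-1}|}.
\]
The length $\ell$ is computable in polynomial time by dynamic programming. Apply the bounds just proved to
$g=\mathbf 1_{\{0,\dots,r\}}$. By \eqref{eq:l2}, NURS with $M=1$, started at the element of $B_0$, samples
$B_r$ almost uniformly in polynomial time. Each ratio $|B_{r-1}|/|B_r|$ is at least $n^{-k-2}$. Polynomially
many independent runs therefore estimate it to any prescribed inverse-polynomial relative error.
Multiplying the estimates, as in the standard reduction of Jerrum, Valiant and Vazirani~\cite{JVV}, gives
the approximation scheme.
\end{proof}

\medskip
\noindent\textbf{Open directions.}
For uniform transpositions, the largest relaxation time over $\beta\ge0$ lies between $n^4/640$ and $2n^7$,
and we have not determined its order. Our comparison with two-point updates does not measure any gain from
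long orbits. It also gives no useful bound for the uniform or block-shuffle direction laws of \cite{BW}, which
rarely select a single transposition. Finally, splicing can create a longer increasing subsequence than the
code records. This is harmless for nonincreasing profiles, but it invalidates \eqref{eq:weight} when
$\beta<0$. Negative $\beta$, and the sets $\{\ell\le m\}$, remain outside the scope of the method.

\end{document}
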